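# Maximal regularity for systems of split mixed equilibrium and fixed point problems with sectorial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inexact iterations $x_n=Tx_{n-1}+e_n$ in a real Hilbert space, where $T$ is a nonlinear averaged mapping and $I-T$ satisfies a three-point sector condition. When $T$ has a fixed point, we prove for every $1<p<\infty$ that the $\ell^p$ norm of the residuals $x_n-Tx_n$ is bounded by a multiple of the $\ell^p$ norm of the errors plus the initial distance. We also prove endpoint estimates and a version that needs no fixed point. The theorem covers the constant-parameter iteration operator of a system of $N$ split mixed equilibrium problems and an infinite family of strict pseudocontractions, provided that the bifunctions and the displacements of the mappings are sectorial. Its constant has optimal order in $N$ and as $p\to\infty$, and monotonicity alone is not enough. We deduce maximal $L^p$ regularity of convex subgradient flows for all $1<p<\infty$, and the optimal rate $n^{-1/2}$ of asymptotic regularity for cyclic projections onto convex sets that need not intersect.

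Keywords: Split problem, Equilibrium problem, Maximal regularity, Inexact iteration, Sectorial operator
2020 MSC: 47H05, 47H09, 47J25, 47J35

## 1 Introduction and Preliminaries

Throughout, $H,H_1,H_2$ are real Hilbert spaces and $F(T)$ is the fixed point set of a mapping $T$. We write $t_+=\max\{t,0\}$, and $\#S$ for the cardinality of $S$. The letters $c,c_0,c_1,c_2$ denote positive absolute constants, and $c$ may change from line to line. For $U:H\to H$, put
$$D_U(x,y)=\|x-y\|^2-\|Ux-Uy\|^2 .$$

**Definition 1.1.** A mapping $U:H\to H$ is called

1. *nonexpansive* if $D_U\ge0$;
2. *averaged with constant* $\kappa\ge1$ if $\|(I-U)x-(I-U)y\|^2\le\kappa D_U(x,y)$ for all $x,y$, and *firmly nonexpansive* if this holds with $\kappa=1$;
3. *$k$-strictly pseudocontractive*, where $0\le k<1$, if $D_U(x,y)\ge-k\|(I-U)x-(I-U)y\|^2$ for all $x,y$.

A possibly set-valued operator is called *$\sigma$-sectorial*, where $\sigma\ge1$, if any three points $(x_i,a_i)$ of its graph, indexed modulo 3, satisfy
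$$\Big|\sum_{i=1}^3\langle a_i+a_{i+1},x_i-x_{i+1}\rangle\Big|\le\sigma\sum_{i=1}^3\langle a_i-a_{i+1},x_i-x_{i+1}\rangle. \tag{1.1}$$

Letting two of the points coincide shows that sectorial operators are monotone. For $\sigma=1$, condition (1.1) is 3-cyclic monotonicity, so it holds for subdifferentials of convex functions. For a suitable $\sigma$ it holds for strongly monotone Lipschitz operators, and for linear operators whose numerical range lies in a sector of half-angle less than $\pi/2$ about the positive axis. It is a symmetrized form of the angle-boundedness studied by Brézis and Browder [9] and by Baillon and Haddad [2].

Equilibrium problems go back to Blum and Oettli [5]. He [13] considered their split form in 2012, and Onjai-uea and Phuengrattana [20] treated the split mixed form in 2017. In 2023, Karahan and Ugwunnadi [16] studied the following system. Given a bounded linear operator $A:H_1\to H_2$ and closed convex sets $C_i\subset H_1$, $Q_i\subset H_2$, find $q\in\bigcap_iC_i$ with $Aq\in\bigcap_iQ_i$ such that, for $1\le i\le N$,
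$$\begin{aligned}F_i(q,x)+\varphi_i(x)-\varphi_i(q)&\ge0&&(x\in C_i),\\ G_i(Aq,y)+\phi_i(y)-\phi_i(Aq)&\ge0&&(y\in Q_i),\end{aligned}$$
and such that $q$ is fixed by every member of an infinite family $\{S_m\}$. Let $\Gamma$ be the set of these points. With constant parameters $r$ and $\beta$, their method is
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n, \tag{1.2}$$
where, in terms of the resolvents recalled in Section 2,
$$\begin{cases}T=(1-\delta)I+\delta\,VJ_1\cdots J_N,\\ V=(1-\beta)I+\beta\sum_{m\ge1}\eta_mS_m,\\ J_i=T_r^{F_i}\big(I-\gamma A^*(I-T_r^{G_i})A\big).\end{cases} \tag{1.3}$$
Their theorem asserts strong convergence for monotone bifunctions and demiclosed demimetric mappings. It requires of $\alpha_n\in(0,1)$ only that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and it gives no rate.

The weights $\alpha_n$ may therefore be irregular, whereas the usual rates for anchored iterations depend on the differences $\alpha_{n+1}-\alpha_n$ or on special weights [18, 22]. Moreover, one evaluation of $T$ involves $2N$ implicit problems and an infinite series, so in general it is only approximate. Every actual run thus has the form $x_n=Tx_{n-1}+e_n$, with nothing known about $e_n$ except its size. This raises the question: *are the residuals $x_n-Tx_n$ as small as the perturbations $e_n$?*

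The general theory of inexact averaged iterations (see [7, 19]) cannot give this. On a bounded orbit, errors of size $\varepsilon$ can leave residuals of size $\sqrt\varepsilon$, as Example 4.3(c) shows. For linear mappings, Blunck answered the question in 2001.

**Theorem 1.2** ([6])**.** Let $T$ be a power-bounded linear operator on a Hilbert space and let $1<p<\infty$. There is a constant $K$ with
$$\sum_{n\ge1}\|x_n-Tx_n\|^p\le K^p\sum_{n\ge1}\|x_n-Tx_{n-1}\|^p$$
for all sequences with $x_0=0$ if and only if $\sup_n n\|T^n-T^{n+1}\|<\infty$.

This property is called *maximal regularity*. Its continuous version in Hilbert space is due to de Simon [12]. The proofs write the residual as a convolution and apply singular integral theory [4], so they depend on linearity. In the nonlinear setting, Brézis [8] proved maximal regularity of convex subgradient flows for $p=2$. His proof uses a potential, which a product such as (1.3) does not have in general.

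For exact cyclic projections, Badea and Seifert [1] obtained residuals $o(1/n)$ for subspaces, and Reich and Zalas [21] give $o(n^{-1/2})$ for intersecting convex sets. When the sets need not intersect, Bauschke [3] proved that the residuals tend to zero, and Kohlenbach [17] extracted a polynomial rate.

In this paper we prove maximal regularity, for all $1<p<\infty$, for every averaged mapping $T:H\to H$ with $I-T$ sectorial. To our knowledge, the case $p\ne2$ is new even for a single nonlinear proximal mapping. When $T$ has a fixed point, it follows from our estimates that errors of size $\varepsilon$ on a bounded orbit eventually leave residuals $O(\varepsilon\sqrt{\log(1/\varepsilon)})$, and this order is sharp.

Our hypotheses on (1.3) are stronger than those of [16]. The bifunctions and the operators $I-S_m$ are sectorial, the $S_m$ are strict pseudocontractions on the whole space, and $r,\beta$ are constant. No smoothness, compactness or error bound is assumed.

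## 2 Preliminaries

We use two identities. If $M=I-U$, then
$$2\langle Mx-My,x-y\rangle=D_U(x,y)+\|Mx-My\|^2. \tag{2.1}$$
For $0\le\theta\le1$,
$$\|(1-\theta)x+\theta y\|^2=(1-\theta)\|x\|^2+\theta\|y\|^2-\theta(1-\theta)\|x-y\|^2. \tag{2.2}$$
The first lemma is classical.

**Lemma 2.1.** If $U$ is nonexpansive and $w=(1-\theta)x+\theta y$ with $0\le\theta\le1$, then
$$\|Uw-(1-\theta)Ux-\theta Uy\|^2\le\theta(1-\theta)D_U(x,y).$$

*Proof.* Apply (2.2) to $Uw-Ux$ and $Uw-Uy$. Their norms are at most $\theta\|x-y\|$ and $(1-\theta)\|x-y\|$. □

**Lemma 2.2.** For $1\le i\le l$, let $U_i$ be averaged with constant $\kappa_i$ and let $I-U_i$ be $\sigma$-sectorial. Put $\kappa=\sum_i\kappa_i$. Then $U=U_l\cdots U_1$ is averaged with constant $\kappa$, and $I-U$ is $(\kappa+2\sigma\max_i\kappa_i)$-sectorial.

*Proof.* Put $v_0=I$, $v_i=U_iv_{i-1}$, $g_i=v_{i-1}-v_i$ and $D_i(x,y)=D_{U_i}(v_{i-1}x,v_{i-1}y)$. Then $I-U=\sum_ig_i$ and $D_U=\sum_iD_i$. The Cauchy–Schwarz inequality gives
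$$\Big(\sum_i\|g_ix-g_iy\|\Big)^2\le\kappa D_U(x,y), \tag{2.3}$$
which proves the first assertion.

Fix $x,y,z$, and let $\sum_{\rm cyc}$ denote summation over the pairs $(x,y),(y,z),(z,x)$. For mappings $a,v$, define the bilinear expression
$$\Omega(a,v)=\sum_{\rm cyc}\langle ax+ay,vx-vy\rangle=\langle ay-az,vx-vz\rangle-\langle ax-az,vy-vz\rangle .$$
Since $I=v_{i-1}+\sum_{j<i}g_j$, we have
$$\Omega(I-U,I)=\sum_i\Omega(g_i,v_{i-1})+\sum_{j<i}\Omega(g_i,g_j).$$
By (1.1) and (2.1), $|\Omega(g_i,v_{i-1})|\le\sigma\kappa_i\sum_{\rm cyc}D_i$. By (2.3), the second sum has absolute value at most
$$\kappa\sqrt{D_U(y,z)D_U(x,z)}\le\frac\kappa2\sum_{\rm cyc}D_U .$$
Finally, (2.1) gives $D_U(x,y)\le2\langle(I-U)x-(I-U)y,x-y\rangle$. □

Let $C\subset H$ be nonempty, closed and convex. Let $F:C\times C\to\mathbb R$, let $\varphi:C\to\mathbb R\cup\{+\infty\}$ be proper, and let $r>0$. We call $(F,\varphi)$ *$\sigma$-admissible* if the following hold.

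(A1) $F(x,x)=0$ for all $x\in C$.

(A2) For all $x,y,z\in C$,
$$(\sigma+1)\big[F(x,y)+F(y,z)+F(z,x)\big]+(\sigma-1)\big[F(y,x)+F(z,y)+F(x,z)\big]\le0 .$$

(A3) For each $x\in H$ there is $w\in C\cap\operatorname{dom}\varphi$ such that
$$F(w,y)+\varphi(y)-\varphi(w)+\tfrac1r\langle y-w,w-x\rangle\ge0\qquad(y\in C).$$

Condition (A3) holds under the usual convexity and continuity assumptions; see [5, 16]. Condition (A2) is the sector condition for bifunctions. It holds for $F=0$, and for $F(x,y)=\langle Mx,y-x\rangle$ it is exactly (1.1). Taking $z=y$ shows that $F$ is monotone. Hence the point $w$ in (A3) is unique, and we denote it by $T_r^Fx$.

**Lemma 2.3.** Let $U$ be either $T_r^F$ for a $\sigma$-admissible pair, or $(I+rM)^{-1}$ for a $\sigma$-sectorial maximal monotone operator $M$. Then $U$ is firmly nonexpansive and $I-U$ is $\sigma$-sectorial.

*Proof.* Take three points $x_i$, and put $w_i=Ux_i$ and $a_i=x_i-w_i$. Set
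$$S=\sum_i\langle a_i,w_{i+1}-w_i\rangle,\qquad S'=\sum_i\langle a_{i+1},w_i-w_{i+1}\rangle .$$
For the pairs $(w_i,a_i)$, condition (1.1) reads $|S-S'|\le-\sigma(S+S')$. In the second case this is the hypothesis.

In the first case, (A3) gives $S\le r\sum_iF(w_i,w_{i+1})$ and $S'\le r\sum_iF(w_{i+1},w_i)$, because the values of $\varphi$ cancel. Applying (A2) in both orientations gives the same condition.

Now replace $w_i$ by $x_i=w_i+a_i$. The left side of (1.1) is unchanged, and each inner product on the right, which was nonnegative, increases by $\|a_i-a_{i+1}\|^2$. Together with (2.1), this proves both assertions. □

For the operator (1.3) we make the following assumptions.

(B1) All pairs $(F_i,\varphi_i)$ and $(G_i,\phi_i)$ are $\sigma$-admissible.

(B2) Each $S_m:H_1\to H_1$ is $k$-strictly pseudocontractive and $I-S_m$ is $\sigma$-sectorial. Moreover $\eta_m>0$, $\sum\eta_m=1$ and $\sum\eta_m\|S_m0\|<\infty$.

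(B3) $\gamma>0$, $\gamma\|A\|^2\le1$, $0<\beta<1-k$ and $0<\delta<1$.

By Lemmas 2.2 and 2.3, the $S_m$ may for instance be projections, proximal mappings, or products of a bounded number of these.

**Lemma 2.4.** Under (B1)–(B3), put $\kappa_0=1/(1-k-\beta)$. The mapping $T$ in (1.3) is averaged with constant $1/(1-\delta)$, and $I-T$ is $3(N+\sigma\kappa_0)$-sectorial.

*Proof.* Condition (1.1) is preserved by nonnegative linear combinations, by pointwise limits, and by $M\mapsto A^*MA$.

Put $M_i=I-T_r^{G_i}$ and $E_i=\gamma A^*M_iA$. By Lemma 2.3, $E_i$ is $\sigma$-sectorial and
$$\langle E_ix-E_iy,x-y\rangle\ge\gamma\|M_iAx-M_iAy\|^2\ge\|E_ix-E_iy\|^2 .$$
Thus $I-E_i$ is firmly nonexpansive.

By (2.1),
$$\langle(I-S_m)x-(I-S_m)y,x-y\rangle\ge\tfrac{1-k}2\|(I-S_m)x-(I-S_m)y\|^2 .$$
In particular the $S_m$ are uniformly Lipschitz, so the series defining $V$ converges. By convexity of $\|\cdot\|^2$, the operator $I-V$ satisfies the same inequality with constant $(1-k)/(2\beta)$. Hence $V$ is averaged with constant $\kappa_0$. Also, $I-V$ is $\sigma$-sectorial.

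Lemma 2.2 now shows that $U=VJ_1\cdots J_N$ is nonexpansive and that $I-U$ is $(2N+\kappa_0+2\sigma\kappa_0)$-sectorial. So is $I-T=\delta(I-U)$. The averagedness of $T$ follows from (2.2). □

The next lemma replaces the Calderón–Zygmund decomposition. A nonlinear orbit cannot be split into a sum of two orbits, but it can be pursued by an orbit with bounded errors.

**Lemma 2.5.** Let $T:H\to H$ be nonexpansive, let $x_0,\dots,x_\ell\in H$, and put $e_n=x_n-Tx_{n-1}$. Given $\varepsilon>0$ and $y_0\in H$, there are $y_1,\dots,y_\ell$ such that $\|y_n-Ty_{n-1}\|\le\varepsilon$ and the distances $d_n=\|x_n-y_n\|$ satisfy
$$d_n\le(d_{n-1}+\|e_n\|-\varepsilon)_+ . \tag{2.4}$$
If $y_0=x_0$, then
$$\#\{n:y_n\ne x_n\}\le\frac2\varepsilon\sum_{\|e_n\|>\varepsilon/2}\|e_n\| . \tag{2.5}$$

*Proof.* Obtain $y_n$ by moving from $Ty_{n-1}$ towards $x_n$ through a distance $\varepsilon$, stopping if $x_n$ is reached. Since $\|x_n-Ty_{n-1}\|\le\|e_n\|+d_{n-1}$, we get (2.4).

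Let $y_0=x_0$ and $\mathcal B=\{n:d_n>0\}$. On a maximal run $a<n\le b$ of indices in $\mathcal B$ we have $d_a=0$, so
$$0<d_b\le\sum_{a<n\le b}(\|e_n\|-\varepsilon).$$
Summing over the runs,
$$\varepsilon\,\#\mathcal B\le\sum_{n\in\mathcal B}\|e_n\|\le\frac\varepsilon2\,\#\mathcal B+\sum_{\|e_n\|>\varepsilon/2}\|e_n\| .$$
This is (2.5). □

## 3 Main Results

**Theorem 3.1.** There is an absolute constant $c_0$ with the following property. Let $T:H\to H$ be averaged with constant $\kappa$, let $I-T$ be $\sigma$-sectorial, and put $K=c_0\sigma\kappa$. For arbitrary $x_0,\dots,x_\ell\in H$, define
$$e_n=x_n-Tx_{n-1},\qquad s_n=\|x_n-Tx_n\|,\qquad z_n=\sqrt{(s_n^2-s_0^2)_+}\,.$$
Then, with $n$ ranging over $1,\dots,\ell$:

(i) for $1<p<\infty$, with $C_p=28\,p^{3/2}/(p-1)$,
$$\Big(\sum z_n^p\Big)^{1/p}\le C_pK\Big(\sum\|e_n\|^p\Big)^{1/p};$$

(ii) for every $\lambda>0$,
$$\lambda\,\#\{n:z_n>\lambda\}\le23K\sum\|e_n\|;$$

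(iii) if $\varepsilon>0$ and $\|e_n\|\le\varepsilon$ for all $n$, then for $j=1,2,\dots$,
$$\#\{n:z_n>K\varepsilon\sqrt j\}\le2^{-j}\ell .$$

If $x_0\in F(T)$, then $z_n$ is the residual $s_n$ itself.

*Proof.* Put $M=I-T$. The proof has six steps. The first three establish the following statement about curves.

**Claim.** Let $x:[0,\ell]\to H$ be Lipschitz, and put $g(t)=Mx(t)$ and $f=x'+g$. If $\int_0^t\|f\|^2\le\varepsilon^2t$ for all $t\le\ell$, then
$$B:=\int_0^\ell\big(\|g(t)\|^2-\|g(0)\|^2\big)\,dt\le c\,\sigma^2\varepsilon^2\ell. \tag{3.1}$$

The dyadic sum in Step 2 plays the role of the half derivative in Kaplan's linear theory [15]. Steps 5 and 6 adapt the stopping argument of John and Nirenberg [14] and the good-$\lambda$ method of Burkholder and Gundy [10].

**Step 1.** We bound the component of $g-a$ along $a=g(0)$. Let $w(t)=x(t)-x(0)+ta$, so that $g-a=f-w'$. Monotonicity gives $\langle g(t)-a,w(t)-ta\rangle\ge0$, that is,
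$$\langle g(t)-a,a\rangle\le\langle f(t)-w'(t),w(t)/t\rangle .$$
Since $w$ is Lipschitz and $w(0)=0$, integration by parts gives
$$\int_0^t\frac{\langle w',w\rangle}{\tau}\,d\tau=\frac{\|w(t)\|^2}{2t}+\frac12\int_0^t\frac{\|w\|^2}{\tau^2}\,d\tau .$$
Using $\langle f,w/\tau\rangle\le\frac12\|f\|^2+\frac12\|w/\tau\|^2$, we obtain $\int_0^t\langle g-a,a\rangle\le\varepsilon^2t/2$. Integrating over level sets, every bounded nonincreasing function $\omega\ge0$ therefore satisfies
$$\int_0^\ell\omega\,\langle g-a,a\rangle\le\frac{\varepsilon^2}2\int_0^\ell\omega . \tag{3.2}$$

**Step 2.** We apply the sector condition at times whose distances from $\ell$ are in geometric progression. For $\tau>0$, put
$$y(\tau)=x\big((\ell-\tau)_+\big),\qquad v(\tau)=My(\tau)-a .$$
Let $\psi(\tau)=f(\ell-\tau)$ for $\tau<\ell$, and $\psi(\tau)=0$ otherwise. Then $v=0$ on $[\ell,\infty)$ and
$$y'=a\mathbf 1_{(0,\ell)}+v-\psi .$$
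For $0<t\le1$, define
$$P(t)=\int_0^\infty\langle v(e^t\tau)-v(\tau),\,y(e^t\tau)-y(\tau)\rangle\frac{d\tau}\tau\ \ge0,$$
$$W(t)=\frac1{2t}\int_0^\infty\langle v(e^t\tau)+v(\tau),\,y(e^t\tau)-y(\tau)\rangle\frac{d\tau}\tau .$$
Both integrals converge absolutely, because $y$ is Lipschitz and $v$ is bounded with bounded support.

The operator $M-a$ also satisfies (1.1). Apply this at $y(e^{2t}\tau)$, $y(e^t\tau)$, $y(\tau)$, and integrate against the dilation-invariant measure $d\tau/\tau$. For $t\le1/2$ this gives
$$4t\big(W(t)-W(2t)\big)\le\sigma\big(2P(t)+P(2t)\big).$$
Fix $h\in(0,1]$, to be chosen later, and put $h_j=2^{-j}h$. Dividing by $4t$ and summing over $t=h_1,h_2,\dots$, we find
$$W(0+)-W(h)\le\sigma\sum_{j\ge0}\frac{P(h_j)}{h_j}. \tag{3.3}$$
The existence of $W(0+)$ follows from the formula for $W$ which we now derive.

For $\tau<\ell$,
$$\frac{y(e^t\tau)-y(\tau)}\tau=\Big[e^t-1-\Big(e^t-\frac\ell\tau\Big)_+\Big]a+\int_0^te^\rho(v-\psi)(e^\rho\tau)\,d\rho . \tag{3.4}$$
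Put
$$Y=\int_0^\ell\langle v,a\rangle\,d\tau,\qquad E(t)=\int_0^\ell\langle v(\tau),a\rangle\Big(e^t-\frac\ell\tau\Big)_+d\tau .$$
The weight in $E(t)$ is nondecreasing in $\tau$, hence nonincreasing in the original time. Its integral is $\ell(e^t-1-t)\le\ell t^2$. Thus $|E(t)|=O(t^2)$, and (3.2) gives
$$E(t)\le\tfrac12\varepsilon^2\ell t^2 . \tag{3.5}$$

For $u\in L^2(0,\infty;H)$, let $\hat u$ be the unitary Fourier transform of the function $\theta\mapsto e^{\theta/2}u(e^\theta)$ on $\mathbb R$. It takes values in the complexification of $H$, whose inner product we take to be linear in the first variable. Write $\zeta=\frac12+i\xi$. For a bounded function $m(\xi)$, put
$$[m;u]=\operatorname{Re}\int_{\mathbb R}m(\xi)\langle\hat u(\xi),\hat v(\xi)\rangle\,d\xi .$$
The substitution $\tau=e^\theta$ and Plancherel's theorem give
$$\int_0^\infty\langle v(e^t\tau),e^\rho u(e^\rho\tau)\rangle\,d\tau=[e^{(\rho-t)\zeta};u],$$
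and this also holds for $t=0$.

Insert (3.4) into $P$ and $W$. Note that $\int\langle v(e^t\tau),a\rangle\,d\tau=e^{-t}Y$, and that $v(e^t\tau)=0$ wherever $e^t>\ell/\tau$. With $d_t=2(\cosh t\zeta-1)/\zeta$, we obtain
$$P(t)=-2(\cosh t-1)Y+E(t)-[d_t;v-\psi],$$
$$W(t)=\frac{\sinh t}t\,Y-\frac{E(t)}{2t}+\Big[\frac{\sinh t\zeta}{t\zeta};v-\psi\Big].$$
By dominated convergence, $W(0+)=Y+[1;v-\psi]$.

Since $B=2Y+[1;v]$, we can eliminate $Y$. With $b=1-\sinh(h\zeta)/(h\zeta)$, this gives
$$P(t)=-(\cosh t-1)B+E(t)+[\pi_t;v]+[d_t;\psi], \tag{3.6}$$
$$W(0+)-W(h)=-\frac12\Big(\frac{\sinh h}h-1\Big)B+\frac{E(h)}{2h}+[\chi;v]-[b;\psi], \tag{3.7}$$
where
$$\pi_t=\cosh t-1-\operatorname{Re}d_t=2\int_0^t\sinh\frac\rho2\Big(\cosh\frac\rho2-\cos\rho\xi\Big)d\rho,$$
$$\chi=\frac12\Big(\frac{\sinh h}h-1\Big)+\operatorname{Re}b=\frac1h\int_0^h\cosh\frac\rho2\Big(\cosh\frac\rho2-\cos\rho\xi\Big)d\rho .$$

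**Step 3.** We estimate these multipliers and prove (3.1). Put $\mu=\min\{1,h|\zeta|\}$. Since $\cosh(\rho/2)\ge1+\rho^2/8$,
$$\chi\ge\frac{h^2}{24}+1-\frac{\sin h\xi}{h\xi}\ge c_1\mu^2 .$$
For $0\le\rho\le h$ we have $0\le\cosh(\rho/2)-\cos\rho\xi\le c\mu^2$. Hence $\pi_t\le ct^2\mu^2$ for $t\le h$.

The functions $\sinh$ and $\cosh$ are bounded on the strip $0\le\operatorname{Re}z\le\frac12$. Together with their Taylor expansions at $0$, this gives
$$|b|\le c\mu,\qquad\frac{|d_t|}t\le c\min\Big\{t|\zeta|,\frac1{t|\zeta|}\Big\}.$$
Summing geometric series, we get
$$\sum_{j\ge0}\frac{\pi_{h_j}}{h_j}\le ch\mu^2,\qquad\sum_{j\ge0}\frac{|d_{h_j}|}{h_j}\le c\mu .$$

We may assume $B>0$. Put $X=\|\mu\hat v\|_{L^2}$, and recall that $\|\hat\psi\|_{L^2}\le\varepsilon\sqrt\ell$. Substitute (3.6) and (3.7) into (3.3), and use $\cosh t-1\ge t^2/2$ and $\sinh(h)/h-1\le h$. For an absolute constant $c_2\ge c_1$, we obtain
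$$\frac{\sigma h}2B+c_1X^2\le\Big(\sigma\sum_{j\ge0}\frac{E(h_j)}{h_j}-\frac{E(h)}{2h}\Big)+c_2\sigma hX^2+c_2\sigma X\varepsilon\sqrt\ell .$$
As $\sigma\ge1$, every $E(h_j)$ has a positive total coefficient in the parentheses. By (3.5), that expression is at most $\sigma h\varepsilon^2\ell$.

Choose $h=c_1/(2c_2\sigma)$. Then
$$\frac{\sigma h}2B\le\sigma h\varepsilon^2\ell+c_2\sigma X\varepsilon\sqrt\ell-\frac{c_1}2X^2\le\Big(\sigma h+\frac{c_2^2\sigma^2}{2c_1}\Big)\varepsilon^2\ell .$$
Since $\sigma h$ is an absolute constant, the Claim follows.

**Step 4.** We return to sequences and show that, for a suitable $c_0$,
$$\|e_n\|\le\varepsilon\ \text{ and }\ s_n\ge s_0\ \ (1\le n\le\ell)\quad\Longrightarrow\quad\frac1\ell\sum_{n=1}^\ell(s_n^2-s_0^2)\le\frac{K^2\varepsilon^2}2 . \tag{3.8}$$
Put $g_n=Mx_n$ and $D_n=D_T(x_n,x_{n-1})$. We have $x_n-x_{n-1}=e_n-g_{n-1}$ and $Tx_n-Tx_{n-1}=e_n-g_n$. Since $\|g_n-g_{n-1}\|^2\le\kappa D_n$,
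$$D_n=s_{n-1}^2-s_n^2+2\langle e_n,g_n-g_{n-1}\rangle\le s_{n-1}^2-s_n^2+\tfrac12D_n+2\kappa\varepsilon^2 .$$
Using $s_n\ge s_0$, we conclude that for $1\le n\le\ell$,
$$s_n^2\le s_{n-1}^2+2\kappa\varepsilon^2,\qquad\sum_{i=1}^nD_i\le4\kappa\varepsilon^2n . \tag{3.9}$$

Let $x(t)$ be the piecewise affine curve with $x(n)=x_n$, and define $g$ and $f$ as in the Claim. For $n-1<t<n$, put $\Delta(t)=g(t)-g_{n-1}$. Lemma 2.1 gives
$$\|\Delta(t)\|\le\|g_n-g_{n-1}\|+\tfrac12\sqrt{D_n}\le2\sqrt{\kappa D_n}.$$
On this interval $f=e_n+\Delta$, so $\|f\|^2\le2\varepsilon^2+8\kappa D_n$. By (3.9), we have $\|f\|^2\le34\kappa^2\varepsilon^2$ on $(0,1)$, and $\int_0^n\|f\|^2\le34\kappa^2\varepsilon^2n$ for each integer $n\le\ell$. Hence $\int_0^t\|f\|^2\le68\kappa^2\varepsilon^2t$ for all $t\le\ell$. The Claim gives
$$\int_0^\ell\|g\|^2\le\ell s_0^2+c\sigma^2\kappa^2\varepsilon^2\ell . \tag{3.10}$$

Monotonicity along the segment $[x_{n-1},x_n]$ and (2.1) yield
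$$\langle\Delta(t),x_n-x_{n-1}\rangle\le\langle g_n-g_{n-1},x_n-x_{n-1}\rangle\le\kappa D_n .$$
Therefore
$$\begin{aligned}\|g(t)\|^2&=s_{n-1}^2+\|\Delta\|^2+2\langle\Delta,e_n\rangle-2\langle\Delta,x_n-x_{n-1}\rangle\\&\ge s_{n-1}^2-\varepsilon^2-2\kappa D_n\\&\ge s_n^2-3\kappa\varepsilon^2-2\kappa D_n .\end{aligned}$$
Integrating, and using (3.9) and (3.10), proves (3.8).

**Step 5.** We prove (iii). Suppose that $\|e_n\|\le\varepsilon$ for all $n$. For $t\ge0$, let $\mathcal N(t)=\#\{n:z_n^2>t\}$.

Split the indices counted by $\mathcal N(t)$ into maximal runs $a<n\le b$. On each run,
$$s_a^2\le s_0^2+t<s_n^2,$$
so (3.8) applies to $x_a,\dots,x_b$. By Markov's inequality, at most half of the indices of the run satisfy $s_n^2>s_a^2+K^2\varepsilon^2$. Consequently
$$\mathcal N(t+K^2\varepsilon^2)\le\tfrac12\mathcal N(t). \tag{3.11}$$
Iterating from $\mathcal N(0)\le\ell$ gives (iii).

**Step 6.** We prove (i) and (ii). Now let the errors be arbitrary, and put $\nu(\lambda)=\#\{n:z_n>\lambda\}$.

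Fix $\lambda>0$ and an integer $j\ge1$. Apply Lemma 2.5 with $y_0=x_0$ and $\varepsilon=\lambda/(K\sqrt j)$. Let $\mathcal B=\{n:y_n\ne x_n\}$, and let $\mathcal N$ be the counting function of Step 5 for $\{y_n\}$. Since $jK^2\varepsilon^2=\lambda^2$, inequality (3.11) gives
$$\nu(2\lambda)\le\mathcal N(2\lambda^2)+\#\mathcal B\le2^{-j}\mathcal N(\lambda^2)+\#\mathcal B\le2^{-j}\nu(\lambda)+2\,\#\mathcal B .$$
By (2.5),
$$\nu(2\lambda)\le2^{-j}\nu(\lambda)+\frac{4K\sqrt j}\lambda\sum_{2K\sqrt j\,\|e_n\|>\lambda}\|e_n\| . \tag{3.12}$$

Take $j=2$ and multiply by $2\lambda$. The finite number $Z=\sup_\lambda\lambda\nu(\lambda)$ then satisfies
$$Z\le\tfrac12Z+8\sqrt2\,K\sum\|e_n\|,$$
which proves (ii).

Next take $j=\lceil p\rceil+1\le3p$. Multiplying (3.12) by $p\lambda^{p-1}$ and integrating over $\lambda>0$, we get
$$2^{-p}\sum z_n^p\le2^{-p-1}\sum z_n^p+\frac{2p}{p-1}\big(2K\sqrt j\big)^p\sum\|e_n\|^p .$$
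Thus
$$\sum z_n^p\le\frac{4p}{p-1}\big(4K\sqrt{3p}\big)^p\sum\|e_n\|^p,$$
and (i) follows because $16\sqrt3<28$. □

**Corollary 3.2.** Let $T$ and $K$ be as in Theorem 3.1. Let $x_n=Tx_{n-1}+e_n$ for $n\ge1$, and let $y\in H$.

(a) If $y\in F(T)$ and $1<p<\infty$, then
$$\sum_{n\ge0}\|x_n-Tx_n\|^p\le(C_pK)^p\Big(\|x_0-y\|^p+\sum_{n\ge1}\|e_n\|^p\Big).$$

(b) If $\varepsilon>0$ and $\|e_1\|,\dots,\|e_n\|\le\varepsilon$, then
$$\|x_n-Tx_n\|^2\le\|y-Ty\|^2+K^2\Big(\varepsilon+\frac{\|x_0-y\|}n\Big)^2\log_2(2n).$$

(c) If all errors vanish, then for $n\ge1$,
$$\|x_n-Tx_n\|^2\le\|y-Ty\|^2+\Big(\frac{23K\|x_0-y\|}n\Big)^2 .$$

*Proof.* For (a), apply (i) to the sequence $y,x_0,x_1,\dots$ and let $\ell\to\infty$.

For (b), apply Lemma 2.5 with $y_0=y$ and with $\varepsilon+\|x_0-y\|/n$ in place of $\varepsilon$. By (2.4), $y_n=x_n$. Now apply (iii) to $y_0,\dots,y_n$ with $j=\lfloor\log_2n\rfloor+1$, for which $2^{-j}n<1$.

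For (c), apply (ii) to $y,x_1,\dots,x_n$. Its only error is $Tx_0-Ty$, of norm at most $\|x_0-y\|$. Residuals do not increase along an exact orbit, so $z_1\ge\dots\ge z_n$. Hence $nz_n\le23K\|x_0-y\|$. □

In particular, suppose that $\{x_n\}$ stays within distance $R>0$ of a fixed point and that all errors have norm at most $\varepsilon$. Applying (b) to the last $\ell=\lceil R/\varepsilon\rceil$ steps gives
$$\|x_n-Tx_n\|\le2K\varepsilon\sqrt{\log_2(2\lceil R/\varepsilon\rceil)}\qquad(n\ge\ell). \tag{3.13}$$

**Corollary 3.3.** Assume (B1)–(B3). Then Theorem 3.1 and Corollary 3.2 hold for the mapping (1.3), with
$$K=\frac{3c_0}{1-\delta}\Big(N+\frac\sigma{1-k-\beta}\Big).$$
Suppose in addition that $q\in\Gamma$, and let
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n+b_n,\qquad\|b_n\|\le\rho\,\alpha_n,$$
where $\rho\ge0$ and $\{\alpha_n\}\subset[0,1]$ is arbitrary. Put $R=\max\{\|x_0-q\|,\|u-q\|+\rho\}$. Then, for $1<p<\infty$,
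$$\sum_{n\ge0}\|x_n-Tx_n\|^p\le(2C_pKR)^p\Big(1+\sum_{n\ge0}\alpha_n^p\Big).$$
Moreover, if $1\le\ell\le n$ and $\alpha_i\le1/\ell$ for $n-\ell\le i<n$, then
$$\|x_n-Tx_n\|\le\frac{3KR\sqrt{\log_2(2\ell)}}\ell .$$

*Proof.* The value of $K$ comes from Lemma 2.4. Since $Tq=q$, induction gives $\|x_n-q\|\le R$, and hence $\|x_{n+1}-Tx_n\|\le2R\alpha_n$. Apply Corollary 3.2(a) to the whole sequence, and Corollary 3.2(b) to $x_{n-\ell},\dots,x_n$, both with $y=q$. □

**Remark 3.4.** Steps 5 and 6 use only nonexpansiveness and the following property: for a sequence with errors at most $\varepsilon$, at most half of the indices satisfy $z_n>K\varepsilon$. By Markov's inequality, this property follows, with a different constant, from an estimate of type (ii), or from one of type (i) for a single $p$. So for any nonexpansive self-mapping of any normed space, these estimates are all equivalent, up to their constants.

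## 4 Applications

We give two consequences of Theorem 3.1 and then examine its sharpness.

### 4.1 Application to Inconsistent Systems of Split Feasibility Problems

If all bifunctions and all functions $\varphi_i,\phi_i$ vanish, the resolvents are metric projections. The next theorem assumes neither a solution of the system nor a fixed point of the iteration. With $Q_i=H_2$, it gives the optimal exponent in the theorem of Bauschke [3] quantified by Kohlenbach [17].

**Theorem 4.1.** Let $C_i\subset H_1$ and $Q_i\subset H_2$, $1\le i\le N$, be nonempty closed convex sets, and let $\gamma>0$ satisfy $\gamma\|A\|^2\le1$. Put
$$J_i=P_{C_i}\big(I-\gamma A^*(I-P_{Q_i})A\big),\qquad x_{n+1}=J_1\cdots J_Nx_n,$$
and let $\rho^2=\sum_i\big[\operatorname{dist}(x_0,C_i)^2+\gamma\operatorname{dist}(Ax_0,Q_i)^2\big]$. Then
$$\|x_{n+1}-x_n\|\le\frac{cN\rho}{\sqrt n}\qquad(n\ge1).$$
For $N\ge2$, no bound depending only on $N$, $\rho$ and $n$ has a better order in $n$.

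*Proof.* After translating the sets, we may assume $x_0=0$. Let $b=P_{Q_i}0$ and $w=(I-P_{Q_i})Ax$. The projection inequality gives $\langle w,Ax\rangle\ge\|w\|^2+\langle w,b\rangle$. Hence
$$\|x-\gamma A^*w\|^2\le\|x\|^2-\gamma\|w\|^2-2\gamma\langle w,b\rangle\le\|x\|^2+\gamma\|b\|^2 .$$
The same computation with $A=I$ and $\gamma=1$ applies to $P_{C_i}$. So $T=J_1\cdots J_N$ satisfies $\|Tx\|^2\le\|x\|^2+\rho^2$ for all $x$.

For $t>0$, let $y$ be the fixed point of the contraction $\frac t{1+t}T$, and put $a=y-Ty$. Then $y=-ta$ and $Ty=-(1+t)a$, so $\|a\|^2\le\rho^2/(2t)$.

The mapping $T$ is a product of $2N$ firmly nonexpansive mappings with 1-sectorial displacements. By Lemma 2.2, Theorem 3.1 applies with $K\le cN^2$. Corollary 3.2(c) with $t=n/(23K)$ now gives
$$\|x_n-x_{n+1}\|^2\le2\|a\|^2\le\frac{23K\rho^2}n .$$

For the last assertion, let $C_1,C_2$ be lines through $0\in\mathbb R^2$ at an angle $\theta$ with $\sin^2\theta=1/(n+1)$, and let all other sets be the whole space. Take $x_0\in C_1$ with $\|x_0\|=1/\sin\theta$. Then $\rho=1$ and
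$$\|x_{n+1}-x_n\|=\sin\theta\cos^{2n}\theta\ge e^{-1}(n+1)^{-1/2}.\qquad\square$$

### 4.2 Application to Convex Minimization and Evolution Equations

Resolvents are firmly nonexpansive for every step size, so Theorem 3.1 survives the passage to continuous time. For subdifferentials, the case $p=2$ of the next result is due to Brézis [8].

**Theorem 4.2.** Let $M$ be a $\sigma$-sectorial maximal monotone operator on $H$. For example, $M$ may be the subdifferential of a proper lower semicontinuous convex function, with $\sigma=1$. Let $a\in Mu_0$, $0<\tau<\infty$, $1<p<\infty$ and $f\in L^p(0,\tau;H)$. Then the mild solution of
$$u'+Mu\ni f,\qquad u(0)=u_0,$$
belongs to $W^{1,p}(0,\tau;H)$, solves the inclusion almost everywhere, and satisfies
$$\|f-u'\|_{L^p}\le\tau^{1/p}\|a\|+c_0\sigma C_p\|f\|_{L^p}.$$

*Proof.* Let $h=\tau/\ell$, let $T=(I+hM)^{-1}$, and let $f_n$ be the mean of $f$ over $((n-1)h,nh)$. Put $x_0=u_0+ha$, so that $Tx_0=u_0$. Define
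$$x_n=u_{n-1}+hf_n,\qquad u_n=Tx_n .$$
In the notation of Theorem 3.1,
$$e_n=hf_n,\qquad s_0=h\|a\|,\qquad s_n=h\Big\|f_n-\frac{u_n-u_{n-1}}h\Big\| .$$
By Lemma 2.3 we may take $K=c_0\sigma$.

Let $f^h$ be the step function with values $f_n$, and let $u^h$ be the piecewise affine interpolant of the $u_n$. Since $s_n\le s_0+z_n$, part (i) and the inequalities of Minkowski and Jensen give
$$\|f^h-(u^h)'\|_{L^p}\le\tau^{1/p}\|a\|+c_0\sigma C_p\|f\|_{L^p}.$$

As $h\to0$, we have $f^h\to f$ in $L^p$, and the implicit Euler approximations $u^h$ converge uniformly to the mild solution $u$ [11]. Weak compactness and weak lower semicontinuity of the norm give $u\in W^{1,p}$ and the stated bound. An absolutely continuous mild solution satisfies the inclusion almost everywhere [8, Chapter III]. □

**Example 4.3.** In each part we start from the fixed point $x_0=0$, so that $z_n=s_n$.

(a) *Dependence on $p$.* Let $\{b_j\}_{j\ge1}$ be an orthonormal basis, and define a linear mapping by $Tb_j=(1-2^{-j})b_j$. Here $\kappa=\sigma=1$.

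Fix $J\ge1$ and $\ell=2^{J+1}$. Put $e_{\ell-i}=\varepsilon b_j$ for $2^j\le i<2^{j+1}$ and $1\le j\le J$, and let the other errors vanish. For these $i$ we have $(1-2^{-j})^i\ge1/16$. So each of the first $J$ coordinates of $x_\ell-Tx_\ell$ is at least $\varepsilon/16$, and
$$s_\ell\ge\varepsilon\sqrt J/16 .$$
With $J=\lceil p\rceil$, the errors have $\ell^p$ norm at most $8\varepsilon$. Hence the growth $\sqrt p$ of $C_p$ is optimal, and (i) fails for $p=\infty$. With $\varepsilon=1/\ell$, the sequence stays in the unit ball, so the order in (3.13) is optimal.

The single error $e_1=J^{-1/2}\sum_{j\le J}b_j$ has norm 1 and gives $\sum_ns_n\ge\sqrt J/16$. Thus (i) also fails for $p=1$.

(b) *Dependence on $N$.* Suppose that $T$ acts on an invariant copy of $\mathbb C$ as multiplication by $w$, where $0<|w|<1$. The errors $e_n=\varepsilon(w/|w|)^n$ give
$$\|x_n\|=\varepsilon\,\frac{1-|w|^n}{1-|w|},\qquad s_n\to\varepsilon\,\frac{|1-w|}{1-|w|}. \tag{4.1}$$
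So, for every $p$, the best constant in (i) is at least $|1-w|/(1-|w|)$.

Let $N\ge2$, $\omega=e^{2\pi i/N}$ and $0<t<1$. Let $C_j$ be the complex line in $\mathbb C^2=\mathbb R^4$ spanned by $(\sqrt{1-t},\sqrt t\,\omega^j)$. Products of projections of this kind are studied in [23]. Take $Q_j=H_2$ and $S_m=I$, and let all bifunctions and functions vanish. Then (1.3) acts on $C_1$ as multiplication by
$$w=1-\delta+\delta(1-t+t\omega)^N=1-\delta Nt(1-\omega)+O(t^2).$$
As $t\to0$,
$$\frac{|1-w|}{1-|w|}\to\frac1{\sin(\pi/N)}\ge\frac N\pi .$$
The linear growth of $K$ with $N$ in Corollary 3.3 is therefore optimal.

(c) *Monotonicity is not enough.* Let $N=r=1$, $C_1=H_1=\mathbb C$ and $F_1(x,y)=\langle itx,y-x\rangle$ with $t>0$. Keep the other data trivial, as in (b). This bifunction is monotone, and (1.3) is multiplication by
$$w=\frac{1+i(1-\delta)t}{1+it}.$$
As $t\to0$, the number $|1-w|$ has order $t$, while $1-|w|$ has order $t^2$. By (4.1), errors of size $\varepsilon=1-|w|$ keep the sequence in the unit disc and leave residuals of order $\sqrt\varepsilon$. The direct sum over $t=1,\frac12,\frac13,\dots$ is a single monotone problem for which (i) fails for every $p$, whatever the constant.

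## 5 Conclusion

We proved maximal $\ell^p$ regularity, $1<p<\infty$, for averaged self-mappings of a Hilbert space with sectorial displacement. For the constant-parameter method of [16] with sectorial data, this bounds the residuals linearly, in $\ell^p$, by the initial distance, the anchoring weights and the computational errors. The constant has optimal order in the number of problems, and the sector condition cannot be replaced by monotonicity. The same theorem extends Brézis's regularity theorem from $L^2$ to $L^p$ and gives the optimal rate of asymptotic regularity for cyclic projections without a feasibility assumption.
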